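# Compact Linear and Semidefinite Formulations of the Traveling Salesman Polytope Need Nearly $n\log n$ Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract—Models for robot task and motion planning encode the order of the waypoints by discrete variables, and much effort goes into using few of them. This paper asks how few are possible for the traveling salesman problem on $n$ nodes. We consider exact formulations in which the travel times enter only the objective, the constraints are linear or semidefinite, and the integer variables have unrestricted range. Every such formulation of polynomial size is shown to have $\Omega(n\log n/\log\log n)$ integer variables, while $O(n\log n)$ suffice. The previous lower bound, for linear formulations, was $\Omega(n/\log n)$. The proof needs no complexity assumption and no bound on the coefficients. We also show that this notion of exactness is forced by the travel times of a unicycle between prescribed poses among disc obstacles.**

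**Index Terms—Extended formulations, integrated task and motion planning, mixed-integer semidefinite programming, mixed-type decision-making, traveling salesman problem (TSP).**

## I. Introduction

A robot that must visit several waypoints has a discrete decision to make, their order, and a continuous one, its motion. Sun, Kingry, and Dai [1] place both in one optimization problem for a unicycle among obstacles. By matching the $P$ waypoints to $P$ designated nodes of a path with $H\gg P$ nodes, they lower the number of discrete variables from $HP$ to $P^2$. They present this count as a computational advantage of their model. How much further can the count be lowered?

Counting the possible orders does not answer the question. Continuous variables can make discrete decisions: the assignment problem has $n!$ solutions and needs no integer variable. Moreover, a single integer variable can take arbitrarily many values. One might therefore hope for a compact model with a constant number of integer variables per waypoint, such as its position in the tour. We prove that no such model exists with linear or semidefinite constraints that do not depend on the travel times.

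### A. Related Work

Formulations without integer variables have been studied since Yannakakis [2]. Superpolynomial lower bounds for the TSP are due to Fiorini *et al.* [3] and Rothvoss [4] in the linear case, and to Lee, Raghavendra, and Steurer [5] in the semidefinite case. See also the recent preprint [6].

Hildebrand, Weismantel, and Zenklusen [7] began the study of the number of integer variables. The closest earlier result is that of Cevallos, Weltge, and Zenklusen [8]. They proved that linear TSP formulations of size up to $2^{cn}$ need $\Omega(n/\log n)$ integer variables, and that $O(n\log n)$ suffice at polynomial size. Their method converts a formulation with $k$ integer variables into one approximate linear program, at a cost exponential in $k$. Dynamic programming [9] gives an exact linear program of size $O(n^22^n)$, so such a conversion cannot yield a superlinear bound on $k$.

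Several ideas used below are known. These are congruence classes of integer variables [10], subspace flatness and lattice point counting [11], [12], extremal subspaces of submodular functions [13], decorrelation by conditioning [14], the container method [15], dependent random choice [16], and the wheel gadget for three-dimensional matching [17].

### B. Contribution

Theorem IV.7 gives an absolute constant $\delta>0$ with the following property for large $n$. An exact linear or semidefinite formulation (2.1) of size $N$, where $n\le N\le 2^{n^\delta}$, has at least

$$\delta\,\frac{n\ln n}{\ln\ln N}$$

integer variables. At polynomial or quasi-polynomial size, this narrows the gap in [8] from a factor $\log^2 n$ to a factor $\log\log n$. It also covers convex quadratic constraints. The constant $\delta$ is very small, so the result is asymptotic.

The proof has two parts. First, every distribution on tours with nearly maximal entropy contains *switches*, in which a node moves from one end of a long path to the other. Switches can be wired together to express a maximum cut problem. Second, integrality must be shown not to help with that problem. The integer variables cannot be fixed, since they may determine the whole tour. We show that the directions in which integrality matters can be attributed to individual switches. In the remaining directions, rounding is cheap.

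Section II defines the model and relates it to motion planning. Section III constructs the switches, Section IV proves the lower bound, and Section V concludes.

### C. Preliminaries

We write $[n]=\{1,\dots,n\}$. Entropy $H$, mutual information $\mathrm I$, and relative entropy $\mathrm{KL}$ use natural logarithms. For probability vectors, $\|\cdot\|$ is total variation distance. The *psd rank* of a matrix is the least order of positive semidefinite matrices $Y_a,Z_b$ such that its entries are $\operatorname{tr}(Y_aZ_b)$. The *covering radius* of a convex body $K$ for a full-rank lattice $\Lambda$ is the least $\rho$ such that every translate of $\rho K$ meets $\Lambda$. We use three published results.

*Fact 1* [11, Th. 3]: In dimension $k$ there is a projection $\Pi$ onto some $d\ge1$ dimensions, with $\Pi\Lambda$ a lattice, such that $\operatorname{vol}(\Pi K)/\det(\Pi\Lambda)\le (C_0\ln^3(2k)/\rho)^d$. Here $C_0\ge1$ is absolute.

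*Fact 2* [3], [18]: Let $Q$ be defined by equations and a linear matrix inequality of order $N$. For finitely many points $w_a\in Q$ and affine functions $f_b\ge0$ on $Q$, the matrix $(f_b(w_a))$ has psd rank at most $N+1$.

*Fact 3* [5]: For large odd $m$, the matrix with entries $(m/2-|I\cap T|)^2-1/8$, indexed by $I,T\subseteq[m^8]$ with $|T|=m$, has psd rank at least $2^m$.

Fact 3 is an instance of the pattern matrix theorem of [5]. If $f:\{0,1\}^m\to[0,1]$ has a degree-$m$ pseudo-density $\zeta$ with $\mathbb E\zeta f<-\epsilon$, its pattern matrix on $s\ge2m$ variables has psd rank at least

$$\Big(\frac{c\,\epsilon s}{m^3\|\zeta\|_\infty\log s}\Big)^{m/4}\Big(\frac{\epsilon}{\|\zeta\|_\infty}\Big)^{3/2}(\mathbb Ef)^{1/2},$$

with $c>0$ absolute. Following Grigoriev, [5] provides $\zeta$ with $\mathbb E\zeta=1$, $\|\zeta\|_\infty\le m^{3/2}$, and $\mathbb E\,\zeta(x)(m/2-|x|)^2=0$. Take $f=m^{-2}((m/2-|x|)^2-1/8)$, $\epsilon=1/(9m^2)$, and $s=m^8$.

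## II. Problem Formulation and Conversion

### A. General Mixed-Integer Formulation

A *tour* is a directed Hamiltonian cycle on $[n]$, identified with its arc incidence vector. Let $\mathcal P_n$ be the convex hull of the tours. An open route from a given start corresponds to zero return costs. We consider models of the form

$$\min_w\ c^Tx(w)\quad\text{s.t.}\quad w\in Q,\quad z(w)\in\mathbb Z^k.\tag{2.1}$$

The maps $x$ and $z$ are affine. The set $Q$ is defined by equations and a linear matrix inequality of order at most $N$, called the *size*. None of these depends on $c$. A system of $N$ linear inequalities is the diagonal case, and convex quadratic constraints enter through Schur complements.

As in [8], the formulation is *exact* if:

1. each tour $\tau$ equals $x(w_\tau)$ for some feasible $w_\tau$;
2. $x(w)\in\mathcal P_n$ for every feasible $w$.

Size $O(n^3)$ and $k=n\lceil\log_2n\rceil$ are attainable. Give the nodes distinct binary codes, take a doubly stochastic matrix $\Gamma$, and require $\sum_v\Gamma_{va}\,\mathrm{code}(v)$ to be integral for each position $a\in\mathbb Z_n$. The codes are vertices of a cube, so $\Gamma$ is a permutation matrix. A doubly stochastic $x$ with $x_{uv}\ge\Gamma_{ua}+\Gamma_{v,a+1}-1$ is then its tour.

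### B. Traveling Salesman Problem for a Unicycle Among Obstacles

Condition 2 concerns all cost vectors. Obstacles make all of them relevant to motion planning.

*Proposition II.1:* Suppose condition 1 holds and the entries of $x(w)$ sum to $n$ for all feasible $w$. Suppose (2.1) returns the optimal tour cost whenever $c$ lists the minimum travel times between $n$ prescribed poses of a unit-speed unicycle, with turning rate at most one, among finitely many open discs. Then (2.1) is exact.

*Proof:* If a feasible $x(w)$ lies outside $\mathcal P_n$, it is strictly cheaper than every tour for some $c$. For large $t$, this remains true for all costs $\xi+tc_{uv}+O(n^2)$, whatever the constant $\xi$. We realize such costs.

Put pose $u$ at $(0,10u)$, heading right. For the $a$th ordered pair $(u,v)$, draw the route

$$(0,10u),\ (10a,10u),\ (10a,Y_a),\ (-10a,Y_a),\ (-10a,10v),\ (0,10v)$$

and round its corners with unit radius. Take the $Y_a$ to be distinct multiples of 10 equal to $(\xi+tc_{uv})/2+O(n^2)$. The route has length $\xi+tc_{uv}+O(n^2)$.

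Routes merge and branch tangentially, and otherwise cross at right angles. A unit-speed $C^1$ path between poses in this network therefore follows whole routes. For large $\xi$, the direct route is shortest.

Inside a large square, cover all points at distance at least $\eta$ from the network by finitely many open discs that miss it. By the Arzelà–Ascoli theorem, the minimum travel times tend to the route lengths as $\eta\to0$. ∎

## III. Construction: Framework and Procedures

A *word* is a path with $\ell$ distinct nodes, where $\ell=3^h$ is the largest power of 3 not exceeding $n^{1/1000}$. Throughout, $n$ is large. In this section $X$ is a random word with law $\mu$ and

$$H(X)\ge\ell(\ln n+1-\gamma h),\qquad\gamma=2^{-48}.\tag{3.2}$$

### A. Predicting a Node From Both Sides

Divide $[\ell]$ into consecutive *blocks of level $s$*, each of length $3^s$. Let $\alpha_i^s$ be the conditional law of $X_i$ given the entries after $i$ in its block of level $s$. Let $\beta_i^s$ use the entries before $i$ instead.

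Choose $s\in\{0,\dots,h-1\}$ and then a block of level $s+1$, both uniformly. Call its thirds $B_1,B_2,B_3$. Let $\bar\alpha_j$ and $\bar\beta_j$ be the averages of $\alpha_i^{s+1}$ and $\beta_i^{s+1}$ over $i\in B_j$.

*Lemma III.1:* $\mathbb E\|\bar\alpha_1-\bar\beta_3\|\le26\gamma^{1/8}$.

*Proof:* Let $\Delta_s$ be the average over $i$ of $\mathbb E\,\mathrm{KL}(\alpha_i^{s+1}\|\alpha_i^s)$. The chain rule and (3.2) give $\sum_s\Delta_s\le\gamma h$.

We first compare $\bar\alpha_1$ with $\bar\alpha_2$. Let $C_i^s$ be the sum of $\alpha_{i'}^s$ over $i'\ge i$ in the level-$s$ block of $i$, and put

$$\Gamma_s=\frac1\ell\,\mathbb E\sum_{i,v}\alpha_i^s(v)\ln C_i^s(v).$$

By (3.2), $\Gamma_0\le\gamma h-1-\ln n$. Comparing the sum over $i$ with an integral of the logarithm and using convexity gives $\Gamma_h\ge\ln(\ell/n)-1$. Hence

$$\Gamma_h-\Gamma_0\ge h(\ln3-\gamma).\tag{3.3}$$

Let $\tilde C_i$ be the sum defining $C_i^s$, with $\alpha^{s+1}$ in place of $\alpha^s$. Since $C_i^s$ depends only on the entries on which $\alpha_i^s$ is conditioned,

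$$\Gamma_{s+1}-\Gamma_s=\frac1\ell\,\mathbb E\sum_{i,v}\alpha_i^{s+1}\Big[\ln\frac{C_i^{s+1}}{\tilde C_i}+\ln\frac{\tilde C_i}{C_i^s}\Big].$$

For the first logarithm, fix $v$ and a block of level $s+1$. Put $a_j=3^s\bar\alpha_j(v)$ and $b_j=\sum_{j'>j}a_{j'}$. The sum over this block is at most

$$\sum_j\int_0^{a_j}\ln(1+b_j/t)\,dt=\sum_ja_j\ln\frac{a_1+a_2+a_3}{a_j}.$$

So the first logarithm contributes at most $\ln3-K_s$, where $K_s$ is the expected average relative entropy of the three $\bar\alpha_j$ from their mean.

For the second logarithm, use $a'\ln u\le a'\ln(a'/a)+au-a'$ with $a=\alpha_i^s(v)$, $a'=\alpha_i^{s+1}(v)$, and $u=(\tilde C_i/C_i^s)^{1/2}$. Within a level-$s$ block, let $e(v)=\sum_i|\alpha_i^{s+1}(v)-\alpha_i^s(v)|$. Then

$$u-1\le\sqrt{e(v)/C_i^s},\qquad\sum_i\frac{\alpha_i^s}{\sqrt{C_i^s}}\le2\sqrt{\textstyle\sum_i\alpha_i^s}.$$

By the Cauchy–Schwarz and Pinsker inequalities, the contribution is at most $2\Delta_s+4(2\Delta_s)^{1/4}$.

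Now (3.3) shows that the average of $K_s$ is at most $3\gamma+4(2\gamma)^{1/4}\le8\gamma^{1/4}$. Pinsker's inequality gives $\mathbb E\|\bar\alpha_1-\bar\alpha_2\|\le5\gamma^{1/8}$. Let $\alpha^\circ,\beta^\circ$ be the averages of $\alpha_i^s,\beta_i^s$ over $B_2$. Both depend only on $X_{B_2}$. Since $\mathbb E\|\bar\alpha_2-\alpha^\circ\|\le\sqrt{\gamma/2}$, and by symmetry,

$$\mathbb E\|\bar\alpha_1-\alpha^\circ\|\le6\gamma^{1/8},\qquad\mathbb E\|\bar\beta_3-\beta^\circ\|\le6\gamma^{1/8}.$$

With $\Theta=\{v:\alpha^\circ(v)>\beta^\circ(v)\}$, it follows that

$$\mathbb E\|\bar\alpha_1-\bar\beta_3\|\le\mathbb E[\bar\alpha_1(\Theta)-\bar\beta_3(\Theta)]+24\gamma^{1/8}.\tag{3.4}$$

For a fixed block, let $\omega$ be the expectation of the bracket. As $\Theta$ depends only on $X_{B_2}$, the number $\omega$ is the expected fraction of the entries of $B_1$ in $\Theta$ minus that of $B_3$. Membership in $\Theta$ thus tells these two sets of entries apart with error rate $(1-\omega)/2$.

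Put $g=3^s$, and suppose the set of entries of the block is given. Specifying the set in $B_2$ costs entropy at most $3g\ln3-2g\ln2$. Once $X_{B_2}$ is known, splitting the rest costs at most $2g(\ln2-\omega^2/2)$. The remaining cost is at most that of ordering each third given its set. Summing over all blocks and levels, the entropy of $X$ given its set of entries is at most $\ell h(\ln3-\mathbb E\omega^2/3)$.

By (3.2), this entropy is at least $H(X)-\ell\ln(en/\ell)\ge\ell h(\ln3-\gamma)$. Hence $\mathbb E\omega^2\le3\gamma$, and (3.4) completes the proof. ∎

### B. Switches

*Lemma III.2:* There are positions $1<i_0<j_0-1$, a digraph $D$ on $[n]$, and a distribution $\varrho$ on tuples $\theta=(S,v,t,b,c,t',b')$, each a path and six nodes, with the following properties. Write $\mu(S)=\Pr[X_{(i_0,j_0)}=S]$.

(a) $\varrho(\theta)\le\ell^{52}n^{-6}\mu(S)$.

(b) Each arc of $D$ occurs in $X$, at some fixed place, with probability at least $\ell^{-6}n^{-2}$. Every $\theta$ in the support has $tt',b'b\in D$ and

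$$\Pr[X_{[i_0-1,j_0]}=tvSb]\ge\frac{\mu(S)}{\ell^9n^3},\qquad\Pr[X_{[i_0,j_0]}=cSv]\ge\frac{\mu(S)}{\ell^6n^2}.\tag{3.5}$$

(c) Let $\mathcal N_1,\mathcal N_2,\mathcal N_3$ be the out-neighbors of $c$, the in-neighbors of $t'$, and the out-neighbors of $b'$ in $D$. Each has at least $n\ell^{-7}$ elements. With probability at least $1-\ell^{-2}$, two independent samples satisfy $|\mathcal N_a(\theta)\cap\mathcal N_a(\theta')|\ge n\ell^{-105}$ for $a=1,2,3$.

*Proof:* Call position $i$ *good* in a word $e$ if $\ell^{-3}\le n\mu(e_i\mid e_R)\le\ell^3$ for each of the $\ell$ intervals $R$ that are empty or adjacent to $i$. The lower bound fails with probability at most $\ell^{-2}$.

If the upper bound fails for an $R$ that is empty or to the right of $i$, then either $\mu(X_i\mid X_{>i})<\ell^{-2}\mu(X_i\mid X_R)$ or $n\mu(X_i\mid X_{>i})>\ell$. The first event has probability at most $\ell^{-2}$. By (3.2), the positive part of $\ln(n\mu(X_i\mid X_{>i}))$ has mean at most $\gamma h$ on average over $i$. So the second event has average probability at most $\gamma$. The left side is symmetric. A uniformly chosen position therefore fails to be good with probability at most $4\gamma$.

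Start with all arcs satisfying the bound in (b). While some node has a positive out-degree or in-degree below $n\ell^{-7}$, delete those arcs. This removes at most $2n^2\ell^{-7}$ arcs and leaves $D$. Two given consecutive positions are both good and carry a deleted arc with probability at most $2/\ell$.

Call $i$ *regular* if $i-1,i,i+1$ are good and both arcs at $i$ lie in $D$. A uniform position is irregular with probability at most $18\gamma$.

For a block as in Lemma III.1, $i\in B_1$, and $j\in B_3$, define

$$\hat\alpha_i(t,v)=\mathbf 1[i\text{ regular}]\cdot\Pr[X_{i-1}X_i=tv,\ i\text{ regular}\mid\text{entries after }i\text{ in the block}],$$

$$\hat\beta_j(v)=\mathbf 1[j\text{ regular}]\cdot\Pr[X_j=v,\ j\text{ regular}\mid\text{entries before }j\text{ in the block}].$$

Goodness gives $\hat\alpha_i\le\ell^6n^{-2}$ and $\hat\beta_j\le\ell^3n^{-1}$. Sum over $t$ and average over $i$ and $j$. The resulting vectors lie below $\bar\alpha_1$ and $\bar\beta_3$, and each loses expected mass at most $108\gamma$.

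By Lemma III.1, their pointwise minimum has expected mass at least $1-26\gamma^{1/8}-216\gamma\ge1/2$. Their expected inner product is thus at least $1/(4n)$. Hence for some block and some $i_0,j_0$, with $t,v$ uniform and independent of $X$,

$$\Pr[\hat\alpha_{i_0}(t,v)\hat\beta_{j_0}(v)>0]\ge1/(4\ell^9).$$

On this event write $X_{[i_0,j_0]}=cSb$. Goodness, in $X$ and in the words witnessing positivity, gives (3.5) by the product rule. It also shows that $cSb$ has probability at most $\ell^6n^{-2}\mu(S)$. Moreover, $t$ and $c$ have out-arcs in $D$, and $b$ has an in-arc.

Call $\theta$ *valid* if it satisfies (b) and its three neighborhoods have size at least $n\ell^{-7}$. Under the *base law* $n^{-6}\mu(S)$, valid tuples have probability at least $(4\ell^9)^{-1}\ell^{-6}\ell^{-14}\ge\ell^{-30}$.

For $u\in[n]^3$, let $f(u)$ be the base probability of valid tuples with $u\in\mathcal N_1\times\mathcal N_2\times\mathcal N_3$. Let $f'(u)$ be the base probability of pairs of such tuples that violate the intersection bound in (c). For uniform $u$, we have $\mathbb Ef\ge\ell^{-51}$ and $\mathbb Ef'\le\ell^{-105}$. So some $u$ has $f(u)^2-\ell^2f'(u)\ge\ell^{-104}$. Let $\varrho$ be the base law conditioned on the event defining this $f(u)$. ∎

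### C. Embedding a Cut Problem

Let $m$ be odd. Form a graph whose $r=m^8(m^8-1)$ vertices are the ordered pairs of distinct elements of $[m^8]$, with $(a,a')$ adjacent to $(a',a'')$. Its stable sets are the subsets of the sets $I\times I^c$. Number its vertices by $\mathbb Z_r$. For $\alpha,\beta\in\mathbb Z_r$, form two triples of symbols,

$$g_{\alpha\beta}=(\mathsf A_{\alpha\beta},\mathsf B_{\alpha\beta},\mathsf C_{\alpha\beta}),\qquad g'_{\alpha\beta}=(\mathsf A_{\alpha,\beta+1},\mathsf B_{\alpha\beta},\mathsf C'_{\alpha\beta}).$$

The only identification is $\mathsf C_{\alpha\beta}=\mathsf C_{\beta\alpha}$ for adjacent $\alpha,\beta$. There are $M=2r^2$ triples, and each symbol lies in at most two of them. We assume $M\le\ell/4$.

A set $I\subseteq[m^8]$ turns *on* the $g_{\alpha\beta}$ with $\alpha\in I\times I^c$ and the $g'_{\alpha\beta}$ with $\alpha\notin I\times I^c$. These triples are pairwise disjoint. All others are *off*.

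> **Algorithm 1: Random Embedding.**
>
> 1. For each triple $g$, draw $\theta_g$ from $\varrho$ independently. Call its path $S_g$.
> 2. For each symbol, in coordinate $a$, intersect $\mathcal N_a(\theta_g)$ over the triples containing it. Abort if fewer than $n\ell^{-105}$ nodes remain. Otherwise assign a uniformly chosen one to the symbol.
> 3. For each triple, let $u_1,u_2,u_3$ be the nodes of its symbols. Draw four *on words* from $\mu$, conditioned respectively on the patterns $tvSb$, $cu_1$, $u_2t'$, $b'u_3$. Draw three *off words*, conditioned on $cSv$, $tt'$, $b'b$. Each pattern is placed as in Lemma III.2(b).
> 4. Abort if two of the single nodes drawn in steps 1 and 2 coincide, or if one of them lies on some $S_g$.

The *words of $I$* are the on words of its on triples and the off words of its off triples.

*Lemma III.3:* Algorithm 1 aborts with probability $o(1)$. If it does not abort, then for each $m$-set $T\subseteq[m^8]$ there is an affine function $\varphi_T$ with these properties:

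- its linear coefficients have total absolute value at most $57rm^2$;
- $\varphi_T(\tau)\le(m^2-1)/4$ for every tour containing all $S_g$;
- $\varphi_T(\tau)=|T\cap I|\,|T\setminus I|$ for every tour containing the words of $I$.

*Proof:* Step 2 aborts with probability at most $3M\ell^{-2}$. Step 4 concerns at most $\ell^4$ coincidences. Each involves at most four tuples and two symbol nodes, and so has probability at most $\ell^{4\cdot52+2\cdot105}/n$.

Fix a triple, and let $s'$ and $s''$ be the first and last nodes of $S$. Consider three sequences of arcs:

$$(s''v,\ vs',\ cs',\ cu_1),\qquad(s''v,\ tv,\ tt',\ u_2t'),\qquad(s''v,\ s''b,\ b'b,\ b'u_3).$$

A tour containing $S$ cannot use two consecutive arcs of a sequence. The pair $s''v,vs'$ would close a subtour, and each of the other eight pairs shares a head or a tail. Put

$$\psi_g(x)=1-x_{s''v}-\sum_{\text{nine pairs }a,a'}(1-x_a-x_{a'}).$$

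On tours containing $S$, this is an integer at most 1. It equals 1 exactly when the second and fourth arcs of all three sequences are used. Thus $\psi_g=1$ if the on words are present, and $\psi_g=0$ if the off words are. Two triples with a common symbol cannot both have value 1, since its node would receive two in-arcs or two out-arcs.

Let $\phi_\alpha=\psi_{g_{\alpha0}}-\sum_\beta(1-\psi_{g_{\alpha\beta}}-\psi_{g'_{\alpha\beta}})$. On tours containing all $S_g$, this is again an integer at most 1. If $\phi_\alpha=1$, then $g_{\alpha0}$ has value 1, and so does one member of each pair $g_{\alpha\beta},g'_{\alpha\beta}$. The shared symbols $\mathsf A$ then force every $g_{\alpha\beta}$ to have value 1. By the shared symbols $\mathsf C$, the vertices with $\phi_\alpha=1$ form a stable set.

If the words of $I$ are present, $\phi$ is the indicator of $I\times I^c$. Take $\varphi_T$ to be the sum of $\phi_\alpha$ over the ordered pairs $\alpha$ inside $T$. Each $\phi_\alpha$ has coefficient sum at most $19(2r+1)\le57r$ in absolute value. ∎

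## IV. Lower Bound Analysis

We derive a contradiction from the following assumption, in which $\delta$ is a small absolute constant.

*Assumption IV.1:* Formulation (2.1) is exact, $n\le N\le2^{n^\delta}$, and $k<\delta n\ln n/\ln\ln N$.

Let $m$ be the least odd integer at least $5\log_2N$. For small $\delta$ we have $M\le\ell/4$ and $k\le n^2$. Choose a prime $p\in[n^4,2n^4]$ and put

$$\kappa=C_0\ln^3(2n^2),\qquad\lambda=9\ln(2\kappa),\qquad J=\lceil\ln^2p\rceil,\qquad H_0=\ell\ln n,$$

$$\varepsilon=\frac1{456\,rm^2},\qquad q=\Big\lceil\frac{4\kappa(M+J)}{\varepsilon}\Big\rceil.$$

Both $\lambda$ and $\ln q$ are $O(\ln\ln N)$.

There are $z_0\in\mathbb Z^k$ and a family $\mathcal F$ of at least $(n-1)!\,q^{-k}$ tours with $z(w_\tau)\equiv z_0\pmod q$. For these tours define

$$\hat z(\tau)=\frac{z(w_\tau)-z_0}{q}\in\mathbb Z^k,\qquad y(\tau)=\hat z(\tau)\bmod p.$$

A *fresh word* of $\tau$ is its subpath of $\ell$ nodes that starts at an independent uniformly chosen node.

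*Lemma IV.2:* There are a distribution $\nu$ on $\mathcal F$ and an affine subspace $W\subseteq\mathbb F_p^k$ containing $y(\operatorname{supp}\nu)$ such that a fresh word $X$ of $\tau\sim\nu$ satisfies (3.2). Moreover, let $G$ be any finite random variable whose value confines $y(\tau)$ to an affine subspace of codimension $d(G)\ge0$ in $W$. Then

$$2\lambda\,\mathbb Ed(G)+\ell^{900}\,\mathrm I(G;X)\le H(G).\tag{4.6}$$

*Proof:* Choose $(\nu,W)$ to maximize

$$H(\tau)+2\lambda\operatorname{codim}W-\ell^{900}H(X).$$

Comparing with the conditional laws given $G$ and averaging yields (4.6). Comparing with the uniform law on $\mathcal F$ yields

$$H(\tau)\ge\ln|\mathcal F|-2\lambda k-\ell^{900}H_0\ge(1-O(\delta))\,n\ln n-O(n).$$

A tour is determined by $\lceil n/\ell\rceil$ consecutive words from a random start, each distributed as $X$. Hence $H(X)\ge\ell((1-O(\delta))\ln n-O(1))$. This implies (3.2) for small $\delta$. ∎

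From now on $\mu$ is the law of this $X$, and Section III is applied to it. After shifting $z_0$ by a multiple of $q$, we may assume that $W$ is linear. For a subspace $U$ of its dual $W^*$, write $U(y)$ for the values of its functionals at $y$.

For fresh words $X^1,\dots,X^L$, the chain rule and (4.6) give

$$\mathrm{KL}\big(\text{law}(G,X^1,\dots,X^L)\,\big\|\,\text{law}(G)\otimes\mu^{\otimes L}\big)\le\ell^{-900}L\,(H(G)+LH_0).\tag{4.7}$$

Call $U\subseteq W^*$ *adequate* for a tuple $\Phi$ of paths if some distribution on the tours of $\operatorname{supp}\nu$ that contain all these paths satisfies

$$H(U'(y)\mid U(y))\ge\lambda(\dim U'-\dim U)\quad\text{for all }U'\supseteq U.\tag{4.8}$$

Thus the integer variables still vary widely in all directions outside $U$. The next lemma shows that an adequate subspace can be assembled from the individual paths.

*Lemma IV.3:* There is a map $S\mapsto U^*(S)\subseteq W^*$ with $\dim U^*(S)\le\ell^7$ and the following property. With probability $1-o(1)$, the sum $\sum_gU^*(S_g)$ contains a subspace adequate for the paths $(S_g)$ of Algorithm 1.

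*Proof:* A *probe* of $\tau\sim\nu$ draws $\ell^{53}$ fresh words and takes the subpath $S$ of each on $(i_0,j_0)$. It accepts each with probability $\varrho(S)/(\ell^{52}\mu(S))$, where $\varrho(S)$ is the marginal of $\varrho$. It returns the first accepted path, or the empty path if there is none. A probe has entropy at most $H_0$.

For a tuple $\Phi$ of $M$ probe outcomes, let $U(\Phi)$ minimize $H(U(y))-\lambda\dim U$ under the conditional law of $\tau$ given that outcome. This subspace is adequate. For impossible outcomes put $U(\Phi)=0$.

Write $Y_\Phi=U(\Phi)(y)$. Under the same conditional law, minimality gives

$$H(Y_\Phi\mid U'(y))\le\lambda(\dim U(\Phi)-\dim U')\quad\text{for all }U'\subseteq U(\Phi).\tag{4.9}$$

Taking $U'=0$ and applying (4.6) to $G=(\Phi,Y_\Phi)$ gives $\lambda\,\mathbb E\dim U(\Phi)\le MH_0$. Hence $H(\Phi,Y_\Phi)\le2MH_0$.

Choose a prime $p'\in[\ell^3,2\ell^3]$. Let $\Xi$ be an array of probes of the same tour, indexed by $[M]\times\mathbb Z_{p'}$. It uses at most $\ell^{57}$ fresh words. Its $p'^2$ *lines* are the tuples with indices $(a,u+av)_{a\in[M]}$. Two lines share at most one probe.

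For each line $\Phi$, (4.7) gives $\mathrm I(Y_\Phi;\Xi\mid\Phi)\le\ell^{-700}$. Call an outcome of $\Xi$ *typical* if, for every line, the laws of $Y_\Phi$ given $\Xi$ and given $\Phi$ are within distance $1/\ln p$. By Pinsker's and Markov's inequalities, $\Xi$ is typical with probability $1-o(1)$.

Fix a typical outcome, and add up the spaces $U(\Phi)$ one line at a time. Call their sum $U_\Xi$. At each step, let $U'$ be the intersection of $U(\Phi)$ with the previous sum, and let $d=\dim U(\Phi)-\dim U'$. Given $U'(y)$, the variable $Y_\Phi$ has at most $p^d$ values.

Splitting off the common part of two laws at distance $\vartheta$ shows that $H(Y_\Phi\mid U'(y))$ differs between them by at most $\vartheta d\ln p+\ln2$. By (4.9), this step therefore adds entropy at most $(\lambda+2)d$ given $\Xi$. (For $d=0$ it adds none.) So $U_\Xi(y)$ has conditional entropy at most $(\lambda+2)\dim U_\Xi$.

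Apply (4.6) to the variable consisting of $\Xi$ and, when $\Xi$ is typical, $U_\Xi(y)$. Since $\lambda\ge3$,

$$\mathbb E\big[\dim U_\Xi\cdot\mathbf 1_{\rm typical}\big]\le Mp'H_0.$$

At most $\dim U_\Xi$ lines have a space not contained in the sum of the spaces of the other lines. Also $Mp'H_0=o(p'^2)$. So there is a line $\Phi$ such that, with probability $1-o(1)$:

- $U(\Phi)$ is adequate;
- $U(\Phi)$ lies in the sum of the spaces of the other lines;
- $\dim U_\Xi\le\ell^6$.

By (4.7), the law of $\Xi$ is within $o(1)$ of that of independent samples from the marginal of $\varrho$. We may therefore pass to independent samples and fix the entries outside $\Phi$, keeping probability $1-o(1)$.

For a slot $a$ of $\Phi$, put $S$ in that slot. Let $U_a(S)$ be the sum of the spaces of all lines that avoid the other slots of $\Phi$. Replace it by 0 if its dimension exceeds $\ell^6$. Every other line meets $\Phi$ at most once, so $U^*(S)=\sum_aU_a(S)$ is as required. ∎

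A *label* of a word $e$ is a possible value of $U^*(e_{(i_0,j_0)})(y)$. A tour $\tau\in\operatorname{supp}\nu$ *carries* a labeled word if it contains the word and $y(\tau)$ produces the label. Put $\eta=\ell^{-402}$.

*Lemma IV.4:* There are a randomized rule for labeling words and a set of *safe* sequences of at most $\ell$ labeled words, with these properties:

- the empty sequence is safe;
- for each safe sequence, some tour carries all its terms;
- a safe sequence of length below $\ell$ stays safe with probability at least $1-2\eta$ when a word drawn from $\mu$ is labeled and appended.

*Proof:* Keep a list of labels for each word, initially all its labels. Give a listed pair (word $e$, label) the weight $\mu(e)/|\mathrm{list}(e)|$.

Define safety backwards for sequences of listed pairs. A sequence of length $\ell$ is safe if some tour carries it. A shorter one is safe if the pairs that extend it unsafely have total weight at most $\eta$.

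Fix $\tau$. While the empty sequence is unsafe, choose a longest unsafe sequence carried by $\tau$, breaking ties in a fixed way. Its length is below $\ell$. Delete all pairs that extend it unsafely, and redefine safety for the new lists. By maximality, $\tau$ carries none of the deleted pairs.

Each round lowers $\sum_e\mu(e)\ln(1+|\mathrm{list}(e)|)$ by at least $\eta/2$. This quantity starts below $\ell^8$, so there are at most $2\ell^{410}$ rounds. Each round has at most $\exp(\ell^9)$ possible sequences. The record $G(\tau)$ of the chosen sequences determines the final lists, and $H(G)\le\ell^{420}$.

No word of $\tau$ has an empty final list. The expected $\mu$-mass of words with empty lists is therefore at most $\mathrm I(G;X)$, which is at most $\eta$ by (4.6). Fix a record for which this mass is at most $\eta$.

Label each word uniformly from its list, and regard a word with an empty list as an unsafe extension. The first and third properties follow. Every safe sequence extends to a safe one of length $\ell$, which gives the second. ∎

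Label every word of Algorithm 1 once, independently, by this rule. The same labels serve for all sets $I$.

*Lemma IV.5:* For each fixed $I$, with probability $1-o(1)$ some tour $\tau_I$ carries all labeled words of $I$.

*Proof:* Append the words one triple at a time, treating the off triples first. There are at most $4M\le\ell$ words.

The off triples are independent. Their three words determine $\theta$ up to $\ell^2$ choices. By Lemma III.2, these words have density at most $\ell^{52+6+12+2}$ with respect to $\mu^{\otimes3}$.

An on triple shares symbols only with off triples. Condition on all data of the earlier triples, and discard outcomes in which step 2 aborts for one of its symbols. Each value of $(\theta,u_1,u_2,u_3)$ then has probability at most $\ell^{367}n^{-9}\mu(S)$. The four words determine this value up to $\ell^3$ choices. So their density with respect to $\mu^{\otimes4}$ is at most $\ell^{367+9+18+3}=\ell^{397}$.

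By Lemma IV.4, safety is lost with total probability at most $8M\ell^{397}\eta=o(1)$. ∎

*Lemma IV.6:* Suppose the event of Lemma IV.3 holds and some $\tau_I$ exists. Then there is a set $\mathcal Z$ of tours, each containing all $S_g$, that includes one $\tau_I$ for every $I$ for which it exists and has the following property. Within its affine hull, $\operatorname{conv}\{z(w_\tau):\tau\in\mathcal Z\}$ has covering radius at most $\varepsilon$ for the integer points.

*Proof:* Let $U\subseteq\sum_gU^*(S_g)$ be adequate, and let $V\subseteq W$ be its common kernel. A *fiber* is the distribution in (4.8) conditioned on a value of $U(y)$. On a fiber, $y$ lies in a coset of $V$. Each subspace $E\subseteq V^*$ thus has an entropy on each fiber, and by (4.8) its average is at least $\lambda\dim E$.

We first select a few fibers. Put $E_0=V^*$. If $E_{j-1}\ne0$, choose a fiber whose entropy function $H_j$ satisfies $H_j(E_{j-1})\ge\lambda\dim E_{j-1}$. Let $E_j$ minimize $H_j(E)-\frac\lambda2\dim E$ over $E\subseteq E_{j-1}$. Then $H_j(E_j)\le\frac\lambda2\dim E_j$, and so

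$$(\dim E_{j-1}-\dim E_j)\ln p\ge H_j(E_{j-1})-H_j(E_j)\ge\dim E_{j-1}.$$

The process reaches the zero space within $J$ steps.

Let $\Sigma$ be the sum of independent samples of $y$, one from each chosen fiber. Take any $E\subseteq V^*$ and put $E^j=E\cap E_j$. Conditioning on the other summands, then using submodularity and minimality, gives

$$\begin{aligned}H\big(E^{j-1}(\Sigma)\mid E^j(\Sigma)\big)&\ge H_j(E^{j-1})-H_j(E^j)\\&\ge H_j(E^{j-1}+E_j)-H_j(E_j)\ge\tfrac\lambda2(\dim E^{j-1}-\dim E^j).\end{aligned}$$

Summing over $j$,

$$H(E(\Sigma))\ge\tfrac\lambda2\dim E.\tag{4.10}$$

Let $\mathcal Z$ consist of the $\tau_I$ and the supports of the chosen fibers. On $\tau_I$, the value of $U^*(S_g)(y)$ is one of two fixed labels, according to whether $g$ is on or off. So the values $U(y(\tau_I))$ have affine dimension at most $M$. The values of $U(y)$ on all of $\mathcal Z$ have affine dimension at most $M+J$.

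Let $K=\operatorname{conv}\hat z(\mathcal Z)$, translated so that one of these points is 0. Let $\Lambda=\mathbb Z^k\cap\operatorname{span}K$, and let $\rho$ be the covering radius. It suffices to prove $\rho\le4\kappa(M+J)$, because scaling $K$ by $q$ divides the covering radius by $q$. We may assume that $K$ is not a point.

By Fact 1, there is a linear map $\Pi$ taking $\Lambda$ onto $\mathbb Z^d$, with $d\ge1$, such that

$$\operatorname{vol}(\Pi K)\le(\kappa/\rho)^d.\tag{4.11}$$

Since $\Lambda$ is primitive, $\Pi$ extends to an integer linear map on $\mathbb Z^k$. Let $d'$ be its rank on $V$ modulo $p$. Choose $d+1$ points of $\hat z(\mathcal Z)$ with affinely independent images. Their difference matrix is integral and nonsingular, and its rank modulo $p$ is at most $d'+M+J$. Therefore

$$\operatorname{vol}(\Pi K)\ge\max(1,p^{\,d-d'-M-J})/d!.$$

There are three cases.

1. If $d\le4(M+J)$, then (4.11) gives $\rho\le\kappa d\le4\kappa(M+J)$.
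2. If $d>4(M+J)$ and $d'\le d/4$, the volume is at least $p^{d/2}/d!\ge1$. Hence $\rho\le\kappa$.
3. If $d'>d/4$, then (4.10) shows that $J\,\Pi K$ contains more than $e^{\lambda d/8}>(2\kappa)^d$ integer points. The body $\rho\,\Pi K$ contains a fundamental domain of $\mathbb Z^d$, so their number is at most $\operatorname{vol}((J+\rho)\Pi K)\le((1+J/\rho)\kappa)^d$. Hence $\rho<J$. ∎

*Theorem IV.7:* There are absolute constants $\delta>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $n\le N\le2^{n^\delta}$. Every exact formulation (2.1) of size $N$ satisfies

$$k\ge\delta\,\frac{n\ln n}{\ln\ln N}.$$

The same holds for the symmetric TSP polytope.

*Proof:* Suppose Assumption IV.1 holds. Call a run of Algorithm 1 *successful* if it does not abort and the event of Lemma IV.3 holds. For each $I$, with probability at least $1/2$, a run is successful and $\tau_I$ exists. There are $2^{m^8}$ sets $I$. By a union bound, some collection of at most $m^8+1$ successful runs serves them all.

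Fix one of these runs, and take $\mathcal Z$ from Lemma IV.6. Let $Q'$ consist of the points $w\in Q$ such that:

- $0\le x(w)\le1$;
- $x(w)=1$ on the arcs of all $S_g$;
- $z(w)$ lies in the affine hull of $\{z(w_\tau):\tau\in\mathcal Z\}$.

This set has size at most $N+2n^2$, has no integrality constraint, and contains each $w_{\tau_I}$.

Take $w\in Q'$. By Lemma IV.6, there is $w'\in\operatorname{conv}\{w_\tau:\tau\in\mathcal Z\}$ such that $w''=(1-\varepsilon)w+\varepsilon w'$ has $z(w'')\in\mathbb Z^k$. Exactness makes $x(w'')$ a convex combination of tours, all of which contain every $S_g$. Also $x(w)$ and $x(w'')$ differ by at most $\varepsilon$ in each coordinate. Lemma III.3 now gives

$$\varphi_T(x(w))\le\frac{m^2-1}4+57rm^2\varepsilon=\frac{m^2}4-\frac18.$$

The affine function $m^2/4-1/8-\varphi_T(x(w))$ is thus nonnegative on $Q'$. At $w_{\tau_I}$ it equals $(m/2-|I\cap T|)^2-1/8$.

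By Fact 2, the rows of the matrix in Fact 3 served by this run have psd rank at most $N+2n^2+1\le4N^2$. Psd rank is subadditive over groups of rows, so

$$N^5\le2^m\le4(m^8+1)N^2.$$

This is false for large $n$.

For the symmetric problem, use the standard node splitting [19]. Replace each node by an entry and an exit joined by a forced edge, and otherwise allow only edges from exits to entries. Subdividing one forced edge handles odd sizes. This exhibits $\mathcal P_{\lfloor n/2\rfloor}$ as a face of the symmetric polytope on $n$ nodes. Restricting a formulation to that face adds only equations, so the bound follows after decreasing $\delta$. ∎

*Remark 1:* The theorem concerns constraints that are fixed before the travel times are known. It does not cover models that put waypoint coordinates into the constraints or use nonconvex continuous constraints, as the full program in [1] does. It also makes no claim about models that need to be correct only for obstacle-free instances.

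## V. Conclusion

For exact linear or semidefinite TSP formulations of polynomial size, with travel times only in the objective, the least number of integer variables lies between $\Omega(n\log n/\log\log n)$ and $O(n\log n)$. Writing the visiting order in binary is therefore nearly optimal, even when integer variables of unlimited range are available. Whether the factor $\log\log n$ can be removed remains open. In our proof it arises from the logarithms of the polylogarithmic quantities $\kappa$, $M$, $J$, and $1/\varepsilon$.

## References

[1] C. Sun, N. Kingry, and R. Dai, "A unified formulation and nonconvex optimization method for mixed-type decision-making of robotic systems," *IEEE Trans. Robot.*, vol. 37, no. 3, 2021.

[2] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[3] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization," *J. ACM*, vol. 62, 2015.

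[4] T. Rothvoss, "The matching polytope has exponential extension complexity," *J. ACM*, vol. 64, 2017.

[5] J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," in *Proc. STOC*, 2015; arXiv:1411.6317.

[6] "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence," arXiv:2612.35578, 2026.

[7] R. Hildebrand, R. Weismantel, and R. Zenklusen, "Extension complexity lower bounds for mixed-integer extended formulations," in *Proc. SODA*, 2017.

[8] A. Cevallos, S. Weltge, and R. Zenklusen, "Lifting linear extension complexity bounds to the mixed-integer setting," in *Proc. SODA*, 2018; arXiv:1712.02176.

[9] M. Held and R. M. Karp, "A dynamic programming approach to sequencing problems," *J. SIAM*, vol. 10, 1962.

[10] M. Lubin, J. P. Vielma, and I. Zadik, "Mixed-integer convex representability," *Math. Oper. Res.*, vol. 47, 2022.

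[11] V. Reis and T. Rothvoss, "The subspace flatness conjecture and faster integer programming," in *Proc. FOCS*, 2023; arXiv:2303.14605.

[12] D. Dadush, "Integer programming, lattice algorithms, and deterministic volume estimation," Ph.D. dissertation, Georgia Inst. Technol., 2012.

[13] D. R. Grayson, "Reduction theory using semistability," *Comment. Math. Helv.*, vol. 59, 1984.

[14] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[15] J. Balogh, R. Morris, and W. Samotij, "The method of hypergraph containers," in *Proc. ICM*, 2018.

[16] J. Fox and B. Sudakov, "Dependent random choice," *Random Struct. Algorithms*, vol. 38, 2011.

[17] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[18] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, 2013.

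[19] R. Jonker and T. Volgenant, "Transforming asymmetric into symmetric traveling salesman problems," *Oper. Res. Lett.*, vol. 2, 1983.
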